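\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Distributed Learning with Compressed Gradient Differences\\ in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

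\begin{abstract}
The communication bounds of {\tt DIANA} and its descendants are Euclidean. Many learning problems are regular in a different norm, such as $\ell_\infty$ or the spectral norm. There these bounds lose powers of the dimension, and dimension-free acceleration of gradient methods is impossible. We show that, up to logarithmic factors, the Euclidean communication rates hold in \emph{every} norm on $\R^d$. Over the unit ball of any norm, $n$ workers can minimize the average of their convex losses to accuracy $\eps$ with $\tO(nd+d\sqrt{nL/\eps})$ bits in total if the losses are $L$-smooth, and with $\tO(d\min\{\sqrt n\,G/\eps,\,G^2/\eps^2\})$ bits if they are $G$-Lipschitz. The data may be arbitrarily heterogeneous, and any convex regularizer is allowed. We also recover the Euclidean rate for nonconvex losses. A lower bound for arbitrary protocols shows that for $n\ge G^2/\eps^2$ the Lipschitz problem has complexity $\widetilde\Theta(dG^2/\eps^2)$ in every norm. The main tool is a quantizer for gradient differences whose codebook follows the curvature of the server's mirror map.
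\end{abstract}

\section{Introduction}

When a model is trained on data held by many workers, the messages that they exchange often cost more than the gradients that they compute. A basic question is therefore how many bits are needed, and which features of the problem determine this number. We show that one feature which governs the number of gradient evaluations, the geometry of the problem, need not increase the number of bits.

{\bf Compressing differences.} Early methods such as {\tt QSGD}~\cite{qsgd} quantize gradients directly. Mishchenko, Gorbunov, Tak\'a\v{c} and Richt\'arik~\cite{diana} proposed {\tt DIANA}, which quantizes the difference between a gradient and a learned shift. Its accelerated version~\cite{adiana,hhy} needs $\tO(nd+d\sqrt{n\kappa})$ bits for condition number $\kappa$, which is optimal among linear-span methods with independent unbiased compressors~\cite{hhy}. {\tt MARINA}~\cite{marina} plays the same role for nonconvex losses; see~\cite{bicolor} for recent work on compression in both directions. All these results measure smoothness in $\ell_2$. The authors of~\cite{diana} also asked which $\ell_p$ norm a quantizer should use, and compared the choices on Euclidean problems.

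{\bf Geometry as the obstacle.} Sign-based methods~\cite{signsgd} are adapted to $\ell_\infty$, and orthogonalized updates~\cite{muon} to the spectral norm. The oracle complexity of optimization depends strongly on such choices~\cite{ny,gn,mismatch}. On the cube, $\ell_\infty$-Lipschitz functions need $\Omega(d)$ subgradients even for constant accuracy~\cite{ny}, and $\ell_\infty$-smooth functions need $\widetilde\Omega(\min\{d,L/\eps\})$ gradients~\cite{gn}. A method that sends dense gradients pays $d$ bits for each. For a general norm there are two standard remedies. One can pass to a Euclidean norm by John's theorem, which multiplies $G$ by $\sqrt d$ and $L$ by $d$. Or one can run a cutting-plane method with $\tO(nd^2)$ bits, following Tsitsiklis and Luo~\cite{tl}; see~\cite{ghadiri} for refinements.

{\bf Compression in particular norms.} Nearly optimal quantizers for stochastic Lipschitz problems in $\ell_p$ are given in~\cite{mt,acmt}, and sparsified mirror descent for linear models in~\cite{adfs}. General norms have been studied in the related statistical query model~\cite{fgv}. Steps along single coordinates or directions are known to help acceleration for $\ell_\infty$ regression~\cite{st} and for $\ell_1$ domains~\cite{ardd}. We know of no earlier result that gives communication nearly linear in $d$ for all norms, even for two workers and constant accuracy.

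{\bf The problem.} Let $\|\cdot\|$ be any norm on $\R^d$, with unit ball $B$. Worker $i$ holds $f_i:\R^d\to\R$, and a proper closed convex regularizer $R$ with $\dom R\subseteq B$ is known to everyone. We consider
\begin{equation}\label{eq:main}
\textstyle\min_x F(x):=f(x)+R(x),\qquad f:=\frac1n\sum_{i=1}^n f_i .
\end{equation}
The losses need not be related to each other. Domains of other radii are handled by rescaling the norm.

We count communication in the blackboard model. All parties share random bits. Every message is seen by everyone, and the earlier messages and shared bits determine who writes next. The server computes the output from the messages. The \emph{cost} is the expected total number of bits written, on the worst input. With a parameter server, this is the total uplink traffic, and the server only has to broadcast the bits that it receives. An \emph{$\eps$-solution} is a random point $\hat x$ with $\EE F(\hat x)-\min F\le\eps$.

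{\bf Notation.} The dual norm is $\|\cdot\|_*$, with unit ball $B_*$ and diameter $\diam_*$. The Euclidean norm is $|\cdot|$, with unit ball $B_2$, and $|u|_M^2:=u^\top Mu$. The vectors $z,z'$ are independent standard Gaussians in $\R^d$. The letters $C,c$ denote positive absolute constants. The notation $\tO$ hides powers of logarithms of $n$, $d$ and the ratios of the problem constants and $\eps$. Nothing hidden depends on the norm.

\section{Contributions}

\begin{table}[t]
\centering\small
\caption{Total bits, up to logarithmic factors. The last column equals the Euclidean rate of the cited method (for~\cite{ws}, with each proximal answer sent as one vector). In the last row $n\le d^2$ and $\Delta\ge f(x^0)-\inf f$.}
\label{tbl}
\medskip
\begin{tabular}{|l|c|c|}
\hline
losses & any norm, by John's theorem & any norm, this paper\\ \hline
smooth convex \cite{adiana,hhy} & $nd+d^{3/2}\sqrt{nL/\eps}$ & $nd+d\sqrt{nL/\eps}$\\ \hline
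\quad with quadratic growth & $nd+d^{3/2}\sqrt{nL/\mu}$ & $nd+d\sqrt{nL/\mu}$\\ \hline
Lipschitz convex \cite{ws} & $nd+d^{3/2}\sqrt n\,G/\eps$ & $nd+d\sqrt n\,G/\eps$\\ \hline
stochastic Lipschitz convex \cite{qsgd} & $d^2G^2/\eps^2$ & $dG^2/\eps^2$\\ \hline
smooth nonconvex \cite{marina} & $nd+d^2\sqrt n\,L\Delta/\eps^2$ & $nd+d\sqrt n\,L\Delta/\eps^2$\\ \hline
\end{tabular}
\end{table}

\begin{itemize}[leftmargin=*]
\item[$\diamond$] {\bf A quantizer for every norm.} We construct a nearly unbiased quantizer of polylogarithmic expected length. Its effect on a mirror step is bounded by a Gaussian width of the set in which the gradient is known to lie (Thm~\ref{thm:quant}).

\item[$\diamond$] {\bf Euclidean rates in every norm.} We obtain all the rates in Table~\ref{tbl} (Thms~\ref{thm:smooth}, \ref{thm:lip}, \ref{thm:sgd}, \ref{thm:ncvx} and Cor~\ref{cor:growth}). Thus both acceleration and the $\sqrt n$ saving from compression survive in every geometry. For two workers with $\ell_\infty$-Lipschitz losses on the cube, the cost is $\tO(dG/\eps)$, whereas sending dense subgradients costs $\Omega(d^2)$.

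\item[$\diamond$] {\bf Lower bounds in every norm.} Every protocol for Lipschitz losses needs $\widetilde\Omega(d\min\{n,G^2/\eps^2\})$ bits (Thm~\ref{thm:lower}), which is tight for $n\ge G^2/\eps^2$. For smaller $n$ we do not prove a matching bound. We show instead that a better rate in any one norm would give a better rate for computing optimal values in the Euclidean norm (Prop~\ref{prop:transfer}).

\item[$\diamond$] {\bf The choice of $p$.} For smooth problems whose dual norm is $\ell_p$ with $1\le p\le2$, the $p$-quantization of~\cite{diana} with that same $p$ attains our rate by an efficient method. There is a similar method for the spectral norm (Prop~\ref{prop:explicit}).
\end{itemize}

Several ingredients are borrowed. The mirror map is the Gaussian smoothing of~\cite{alst}. The outer loop is accelerated variance reduction~\cite{katyusha,vrada}, analyzed through averaging and optimism as in~\cite{joulani}. Our covering argument uses convexified packing and Maurey's empirical method, in the spirit of work on entropy duality~\cite{amst,milman}. Sampling one level of a telescoping sum is the device of~\cite{rg}. The nonconvex method combines binary-tree aggregation~\cite{dnpr} with the coding interpretation of the Wills functional~\cite{mourtada}. The main new step is Lemma~\ref{lem:packing}.

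\section{The Algorithm}

We call our method {\tt UniDIANA} (Algorithm~\ref{alg}). We first describe its parts.

{\bf Coordinates.} Let $K:=C_0\log(2d)$, where $C_0$ is a large absolute constant; in particular $K\ge\log_2d+2$. By a theorem of Figiel, Tomczak-Jaegermann and Pisier (Appendix~\ref{app:basic}), after a linear change of variables we have
\begin{equation}\label{eq:pos}
\EE\|z\|_*^2=1,\qquad d\le\ell:=(\EE\|z\|^2)^{1/2}\le Kd .
\end{equation}
We use these coordinates everywhere except in Section~\ref{sec:impl}.

{\bf Mirror step.} The server keeps a dual vector $q$ and a weight $\beta\ge0$. It maps them to the primal point $\nabla H_\beta(q)$, where
\[
H_\beta(q):=\EE\sup_{x\in\dom R}\{\ip{q+z}{x}-\beta R(x)\}.
\]
The price of adding an error $u$ to $q$ is at most
\begin{equation}\label{eq:phi}
\varphi(u):=H_\beta(q+u)+H_\beta(q-u)-2H_\beta(q).
\end{equation}
We call $\varphi$ a \emph{potential} if $\varphi(u)=\EE\Phi(u+z)-\EE\Phi(z)$ for an even convex $\Phi$ that is $2$-Lipschitz for $\|\cdot\|_*$. By the symmetry of $z$, the function~\eqref{eq:phi} is a potential.

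{\bf Quantization.} We measure a set of possible gradients as follows.

\begin{definition}[Width]
For a $d\times d$ matrix $M$ let $\|M\|_\ell:=(\EE\|Mz\|^2)^{1/2}$, and let $\cM:=\{M\succeq0:\|M\|_\ell\le1\}$. The width of a bounded set $Y\subset\R^d$ is
\[
W(Y):=\sup_{M\in\cM}\EE\sup_{y\in Y}\ip{y}{M^{1/2}z}.
\]
\end{definition}

\begin{theorem}[Quantization]\label{thm:quant}
Suppose that a worker and the server both know a potential $\varphi$, numbers $\gamma,\delta>0$, a set $Y$ with $W(Y)\le W$ and $\diam_*Y\le\Gamma$, and a shift $h\in Y$. For every $y\in Y$, the worker can send a random message from which the server computes a vector $Q$ with
\[
\|\EE Q-(y-h)\|_*\le\delta,\qquad \EE\varphi(\gamma Q)\le50K(\gamma^2W^2+\gamma\delta).
\]
The expected length of the message is at most $CK^5\bigl(\gamma\ell\Gamma+\log(2+\Gamma/\delta)\bigr)$ bits.
\end{theorem}

We write $Q\sim{\rm Quant}(y-h;Y,\varphi)$ for this vector.

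{\bf Shifts.} Worker $i$ uses a differentiable convex function $g_i$, which is either $f_i$ or a smoothing of it. Let $D_i(\tilde x,x):=g_i(\tilde x)-g_i(x)-\ip{\nabla g_i(x)}{\tilde x-x}$. Once per epoch, the worker describes where its gradients can lie near an anchor point $\tilde x$.

\begin{definition}[Header]\label{def:header}
A header of quality $\bar L$ at $\tilde x\in B$ is a message of $\tO(d)$ bits that determines a shift $h_i$ and sets $Y_i(D)\ni h_i$, increasing in $D>0$, such that for all $x\in B$ and $D>0$
\[
\nabla g_i(x)\in Y_i\bigl(2D_i(\tilde x,x)+\delta\bigr),\qquad W(Y_i(D))^2\le\ell\bar LD,\qquad(\diam_*Y_i(D))^2\le\bar L(D+\eps).
\]
\end{definition}

For smooth losses, $h_i$ is a rounding of $\nabla f_i(\tilde x)$ and the $Y_i(D)$ are dual balls around it.

\begin{algorithm}[t]
\caption{{\tt UniDIANA} ($n$ workers)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE weights $A_0,a_1,\dots,a_S>0$, epoch length $m$, precision $\delta>0$
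\STATE Choose $\tilde x\in\arg\min R$; set $q=0$, $\beta=0$
\FOR{$s=1,\dots,S$}
\STATE $A_s=A_{s-1}+a_s$;\quad$\gamma=a_s/m$
\STATE Every worker sends a header at $\tilde x$;\quad$h=\frac1n\sum_ih_i$
\FOR{$m$ iterations}
\STATE $q\leftarrow q-\gamma h$;\quad$\beta\leftarrow\beta+\gamma$;\quad$v=\nabla H_\beta(q)$;\quad define $\varphi$ by~\eqref{eq:phi}
\STATE $x=(A_{s-1}\tilde x+a_sv)/A_s$;\quad sample a worker $i$ uniformly
\STATE Worker $i$ sends the least integer $j\ge0$ with $\nabla g_i(x)\in Y_i(2^j\delta)$
\STATE Worker $i$ sends $Q\sim{\rm Quant}(\nabla g_i(x)-h_i;Y_i(2^j\delta),\varphi)$;\quad$q\leftarrow q-\gamma Q$
\ENDFOR
\STATE $\tilde x\leftarrow$ the average of the $m$ points $x$ of this epoch
\ENDFOR
\RETURN $\tilde x$
\end{algorithmic}
\end{algorithm}

{\bf Relation to {\tt DIANA}.} Both methods estimate a gradient by a shift plus a quantized difference, and both leave the regularizer to the server. In {\tt UniDIANA}, the shifts are refreshed once per epoch, and one worker speaks per iteration. The essential change is that the quantizer depends on $\varphi$, so that bits are spent on the directions to which the next step is sensitive.

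\section{Theory: Convex Case}

We consider two classes of losses.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_i$ satisfies $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|$ on $\R^d$, and $\|\nabla f_i\|_*\le G$ on $B$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
Each $f_i$ satisfies $|f_i(x)-f_i(x')|\le G\|x-x'\|$ on $\R^d$.
\end{assumption}

\begin{theorem}\label{thm:smooth}
Let the $f_i$ be convex and satisfy Assumption~\ref{as:smooth}, and let $\eps\le\min\{G,L\}$. With the parameters of Appendix~\ref{app:convex}, {\tt UniDIANA} finds an $\eps$-solution of~\eqref{eq:main} at cost
\[
\tO\bigl(nd+d\sqrt{nL/\eps}\bigr).
\]
\end{theorem}

{\bf Proof sketch.} The hard part is Theorem~\ref{thm:quant}. Pisier's $K$-convexity theorem places every Hessian of a potential in $2K\cM$. If $\varphi$ were quadratic, Sudakov's inequality would then give a $b$-bit code for $Y$ with distortion about $W^2/b$. Sending the refinement at level $b=1,2,4,\dots$ with probability $1/b$ would prove the theorem. However, long messages cause long jumps, along which the Hessian can change completely. Lemmas~\ref{lem:linear}--\ref{lem:cover} show that such codes exist all the same. Given the quantizer, the noise of an iteration is proportional to the Bregman distance to the anchor, and the pull towards the anchor pays for it.

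Restarts give a linear rate.

\begin{corollary}\label{cor:growth}
Suppose in addition that $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$ for a minimizer $x^*$ and all $x$, where $0<\mu\le L$. Then a point with $F(\hat x)-F(x^*)\le\eps$ can be found with probability at least $0.9$ at cost $\tO(nd+d\sqrt{nL/\mu})$.
\end{corollary}

In general, a Lipschitz function has no $\eps$-approximation that is $\tO(G^2/\eps)$-smooth in the same norm. It does have one whose headers are of that quality, and this is enough.

\begin{theorem}\label{thm:lip}
Let the $f_i$ be convex and satisfy Assumption~\ref{as:lip}, and let $\eps\le G$. With the smoothing and parameters of Appendix~\ref{app:convex}, {\tt UniDIANA} finds an $\eps$-solution at cost
\[
\tO\bigl(nd+d\sqrt n\,G/\eps\bigr).
\]
\end{theorem}

\subsection{Stochastic gradients}

With very many workers it is better to drop the shifts. Noisy gradients then suffice.

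\begin{theorem}\label{thm:sgd}
Let the $f_i$ be convex and $\eps\le G$. Suppose that at each $x\in B$ worker $i$ can sample a vector $y$ with $\EE y\in\partial f_i(x)$ and $\|y\|_*\le G$. Then an $\eps$-solution can be found from $O(dK^2G^2/\eps^2)$ samples, each sent with $O(K^5\log(KG/\eps))$ bits in expectation. The cost does not depend on $n$.
\end{theorem}

Together, Theorems~\ref{thm:lip} and~\ref{thm:sgd} give the cost $\tO(d\min\{\sqrt n\,G/\eps,\,G^2/\eps^2\})$.

\section{Theory: Nonconvex Case}

Without convexity, we compress steepest descent in the given norm. For $\ell_\infty$ this is sign descent, and for the spectral norm it is descent along the orthogonalized gradient. A simpler quantizer suffices here.

\begin{theorem}\label{thm:ncvx}
Let Assumption~\ref{as:smooth} hold, let $x^0=0$ and $f(x^0)-\inf_{\R^d}f\le\Delta$, and let $\eps\le\min\{G,\sqrt{L\Delta}\}$. A point $\hat x\in\R^d$ with $\|\nabla f(\hat x)\|_*\le\eps$ can be found with probability at least $0.9$ at cost
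\[
\tO\bigl(nd+(d\sqrt n+n)L\Delta/\eps^2\bigr).
\]
\end{theorem}

\section{Theory: Lower Bounds}

In this section $R$ is the indicator of $B$. We place no restriction on local computation or on the form of the messages.

\begin{theorem}\label{thm:lower}
For every norm on $\R^d$ and every $\eps\le G$, a protocol that finds $\eps$-solutions for all convex losses satisfying Assumption~\ref{as:lip} has cost at least
\[
\frac d2\min\Bigl\{n,\Bigl\lfloor\frac{cG^2}{\eps^2\log^8(2dG/\eps)}\Bigr\rfloor\Bigr\}.
\]
\end{theorem}

Hence the complexity is $\widetilde\Theta(dG^2/\eps^2)$ in every norm, as soon as $n\ge G^2/\eps^2$ and $G/\eps$ exceeds a polylogarithm of $d$. The next statement applies to all $n$.

\begin{proposition}\label{prop:transfer}
Suppose that, for some norm on $\R^d$, a protocol of cost $b$ finds $\eps$-solutions for all convex losses with Lipschitz constant $G':=CKG\sqrt{\log(2n)}$. Then a protocol of cost $b+\tO(n)$ computes $\min_{B_2}f$ within $11\eps$, with probability at least $2/3$, for all convex losses that are $G$-Lipschitz for $|\cdot|$ and vanish at $0$.
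\end{proposition}

\section{Implementation}\label{sec:impl}

The codebooks of Theorem~\ref{thm:quant} can be exponentially large. For the norms most used in practice they can be avoided in the smooth case. Here we count each transmitted real number or index as one word.

\begin{proposition}\label{prop:explicit}
Suppose that $B\subseteq\rho B_2$ in some coordinates. Suppose also that every $u$ has an unbiased estimator $Q$ with $\EE|Q|^2\le V\|u\|_*^2$, described by $O(b)$ words in expectation, where $b\ge1$ and $\rho^2Vb\le d$. Then the bound of Theorem~\ref{thm:smooth}, in words, is attained with this estimator and Euclidean proximal steps.
\end{proposition}

{\bf Dual norm $\ell_p$, $1\le p\le2$.} The $p$-quantization of~\cite{diana} has $\EE|Q|^2=\|u\|_1\|u\|_p$, and $\|u\|_1/\|u\|_p$ nonzero entries on average. So $V=b=d^{1-1/p}$ and $\rho^2=d^{2/p-1}$, and the product is $d$. The Euclidean iteration complexity in~\cite{diana} is best at $p=\infty$. On the cube, our bound on the bits is attained at the other extreme, $p=1$.

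{\bf Spectral norm on $r\times r$ matrices.} Sample one singular pair of $u$ with probability proportional to its singular value, as in~\cite{atomo}, and scale it by the nuclear norm of $u$. Then $V=1$ and $b=\rho^2=r$, and the product is $r^2=d$.

\section{Discussion}

The rates obtained by compressing gradient differences are not a feature of Euclidean space. They hold in every norm, and for Lipschitz losses on many workers they are optimal in every norm. This is consistent with the oracle lower bounds of~\cite{ny,gn}, because our methods evaluate many gradients and say very little about each. Accordingly, they use many short rounds. They also rely on broadcast, and for a general norm they are not computationally efficient. We leave open how few rounds can achieve the same bit counts, and whether the general quantizer has a polynomial-time implementation.

\appendix

\section{Basic Identities and Inequalities}\label{app:basic}

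We use the following classical facts.

{\bf $K$-convexity} \cite[Ch.~2]{pisier89}. For a normed space $X$, the projection onto linear functions has norm at most $C\log(2\dim X)$ on the Gaussian space $L_2(X)$. Let $\dim X\le d^2$, let $\Psi:\R^d\to X$ satisfy $\|\Psi\|_X\le1$, and put $\Psi_s(q):=\EE\Psi(q+sz)$. The linear part of $z\mapsto\Psi(q+sz)$ is $s\,{\rm D}\Psi_s(q)z$. Therefore
\begin{equation}\label{eq:kconv}
(\EE\|{\rm D}\Psi_s(q)z\|_X^2)^{1/2}\le K/s .
\end{equation}

{\bf The $\ell$-position} \cite[Ch.~3]{pisier89}. Every norm on $\R^d$ has coordinates in which $(\EE\|z\|^2\,\EE\|z\|_*^2)^{1/2}\le Cd\log(2d)$. The left side is at least $\EE\ip zz=d$. Rescaling gives~\eqref{eq:pos}.

{\bf Maurey--Pisier inequality} \cite{pisier86}. For a smooth Lipschitz map $\Psi:\R^d\to X$,
\begin{equation}\label{eq:mp}
\EE\|\Psi(z)-\EE\Psi(z)\|_X\le\EE\|\Psi(z)-\Psi(z')\|_X\le\tfrac\pi2\EE\|{\rm D}\Psi(z)z'\|_X .
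\end{equation}

{\bf Sudakov's inequality} \cite[Ch.~5]{pisier89}. If $M\in\cM$ and $Y$ contains $m$ points at pairwise $|\cdot|_M$-distance at least $r$, then
\begin{equation}\label{eq:sud}
\log m\le C\,W(Y)^2/r^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
Under~\eqref{eq:pos} the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|y\|_*\le|y|$, and $\Pr(\|z\|_*>1+a)\le e^{-a^2/2}$ for $a\ge0$.
\item $I/\ell\in\cM$, and $M\preceq I$ for all $M\in\cM$.
\item $|y-y'|_M^2\le2\pi W(Y)^2$ for $y,y'\in Y$ and $M\in\cM$.
\item $W(B_*)^2\le2\ell$.
\item A potential $\varphi$ is smooth, even and convex, with $\varphi(0)=0$, $\|\nabla\varphi\|\le2$ and
$\varphi(u)\le K\sup_{M\in\cM}|u|_M^2\le K|u|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $x\in B$ we have $|x|^2=\EE\ip zx^2\le1$. This gives the first claim, and Gaussian concentration gives the second.

(b) The first claim is the definition of $\ell$. For the second, $\tr M=\EE\ip z{Mz}\le\|M\|_\ell\le1$.

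(c) The expected maximum of $\ip y{M^{1/2}z}$ and $\ip{y'}{M^{1/2}z}$ is $|y-y'|_M/\sqrt{2\pi}$.

(d) We have $M\preceq(\ell M^2+I/\ell)/2$. Increasing the covariance of a Gaussian vector increases its expected norm, so $\EE\|M^{1/2}z\|\le\EE\|\sqrt{\ell/2}\,Mz+z'/\sqrt{2\ell}\|\le\sqrt{2\ell}$.

(e) Only the last claim needs proof. Applying~\eqref{eq:kconv} to $\nabla\Phi/2$ gives $\nabla^2\varphi\in2K\cM$ everywhere. Now use Taylor's formula, $\nabla\varphi(0)=0$, and (b).
\end{proof}

\section{Quantization Lemmas}

Throughout this section $\varphi$ is a potential. The first lemma says that $\nabla\varphi$ is nearly affine on a large part of any finite set.

\begin{lemma}\label{lem:linear}
Let $|u_1|,\dots,|u_m|\le r$ and $0<s\le1/2$. There are $w\in\R^d$ and $M\in3K\cM$ such that
\[
\|\nabla\varphi(u_j)-w-Mu_j\|\le30K^2s^2
\]
for at least $\frac14e^{-2r^2/s^2}m$ indices $j$.
\end{lemma}
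\begin{proof}
Let $\Psi(\cdot)$ and $M(\cdot)$ be the gradient and Hessian of $\EE\Phi(\cdot+\sqrt{1-s^2}\,z)$. Then $\nabla\varphi(u)=\EE\Psi(u+sz)$, and $M(\cdot)\in3K\cM$ by~\eqref{eq:kconv}.

The Hessian of $\EE\Phi(\cdot+z/\sqrt2)$ has $\|\cdot\|_\ell$-norm at most $2\sqrt2K$. The function $M(\cdot)$ is its Gaussian smoothing at scale $\sqrt{1/2-s^2}\ge1/2$. Applying~\eqref{eq:kconv} and~\eqref{eq:mp} in the space $X=(\R^{d\times d},\|\cdot\|_\ell)$ gives
\[
\EE\|M(u+sz)-M(u+sz')\|_\ell\le\tfrac\pi2\,s\cdot4\sqrt2K^2 .
\]
Put $e:=\Psi(u+sz)-\nabla\varphi(u)-sM(u+sz')z$. For fixed $z'$, this is a centered function of $z$ with derivative $s(M(u+sz)-M(u+sz'))$. By~\eqref{eq:mp} again,
\[
\EE\|e\|\le(\pi/2)^2\,4\sqrt2K^2s^2\le15K^2s^2 .
\]
In terms of $a=u+sz$ and $a'=u+sz'$, we have $e=[\Psi(a)-M(a')a]+M(a')u-\nabla\varphi(u)$. Let $E_u$ be the set of pairs $(a,a')$ for which this expression has norm at most $30K^2s^2$. By Markov's inequality, $E_u$ has probability at least $1/2$ under $N((u,u),s^2I)$. The density of this law with respect to $N(0,s^2I)$ has second moment $e^{2|u|^2/s^2}$. By Cauchy--Schwarz, $E_u$ has probability at least $\frac14e^{-2|u|^2/s^2}$ under $N(0,s^2I)$.

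So some pair $(a,a')$ lies in the required number of the sets $E_{u_j}$. Take $M=M(a')$ and $w=\Psi(a)-Ma$.
\end{proof}

\begin{lemma}\label{lem:packing}
Let $t>0$. Let $Y$ have $W(Y)\le W$, $\diam_*Y\le\Gamma$ and Euclidean diameter at most $r$. Suppose that $y_1,\dots,y_m\in Y$ satisfy $\varphi(y_j-y)>t$ for all $j\ge2$ and all $y\in\conv\{y_1,\dots,y_{j-1}\}$. Then
\[
\log m\le C\bigl(KW^2/t+K^2r^2\Gamma/t+\log(2+\Gamma/t)\bigr).
\]
\end{lemma}
\begin{proof}
Assume $m\ge2$. For $j\ge2$, let $u_j$ minimize $\varphi$ over $y_j-\conv\{y_1,\dots,y_{j-1}\}$. Then $|u_j|\le r$ and $\|u_j\|_*\le\Gamma$. Put $x_j:=\nabla\varphi(u_j)$ and $t_j:=\ip{x_j}{u_j}$. Convexity gives $t<\varphi(u_j)\le t_j\le2\Gamma$. The optimality of $u_j$ gives
\begin{equation}\label{eq:sep}
\ip{x_j}{y_j-y_i}\ge t_j\qquad(i<j).
\end{equation}
Since $\nabla\varphi$ is monotone and odd, $\ip{x_j+x_i}{u_j+u_i}\ge0$. Hence, for all $i,j\ge2$,
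\begin{equation}\label{eq:par}
\ip{x_j-x_i}{u_j-u_i}=2(t_i+t_j)-\ip{x_j+x_i}{u_j+u_i}\le2(t_i+t_j).
\end{equation}

We thin the index set $\{2,\dots,m\}$ three times.
\begin{enumerate}[label=(\roman*),nosep]
\item Keep the indices with $t_j\in[\tau,2\tau)$, for the most popular $\tau\in\{t,2t,4t,\dots\}$. This loses a factor of at most $1+\log_2(2\Gamma/t)$.
\item Apply Lemma~\ref{lem:linear} with $s^2=t/(480K^2\Gamma)\le1/4$. Keep the indices for which $x_j=w+Mu_j+e_j$ with $\|e_j\|\le t/(16\Gamma)$. This loses a factor of at most $4\exp(960K^2r^2\Gamma/t)$. Fix one surviving index $k$.
\item The numbers $\ip{x_k}{y_j}$ lie in an interval of length $2\Gamma$. Keep the indices for which they lie in one most popular interval of length $t/4$. This loses a factor of at most $1+8\Gamma/t$.
\end{enumerate}

Let $i<j$ both survive. By~\eqref{eq:par} and (ii),
\[
|u_j-u_k|_M^2=\ip{x_j-x_k}{u_j-u_k}-\ip{e_j-e_k}{u_j-u_k}\le8\tau+t/4\le9\tau .
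\]
By~\eqref{eq:sep}, (ii) and (iii),
\begin{align*}
\tau&\le\ip{x_k}{y_j-y_i}+\ip{M(u_j-u_k)}{y_j-y_i}+\ip{e_j-e_k}{y_j-y_i}\\
&\le t/4+3\sqrt\tau\,|y_j-y_i|_M+t/8 .
\end{align*}
Thus $|y_j-y_i|_M\ge\sqrt t/5$. Since $M\in3K\cM$, inequality~\eqref{eq:sud} shows that at most $\exp(CKW^2/t)$ indices survive. Multiplying by the three losses proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $t>0$, $W(Y)\le W$ and $\diam_*Y\le\Gamma$. There is a finite set $\mathcal N\subset\R^d$ with
\[
\log\#\mathcal N\le CK^4\bigl(W^2/t+\ell\Gamma+\log(2+\Gamma/t)\bigr)
\]
such that every $y\in Y$ has a point $\pi\in\mathcal N$ with $\varphi(y-\pi)\le t$.
\end{lemma}
\begin{proof}
The set $T:=\{u:\varphi(u)\le t\}$ is convex and symmetric. Let $J:=\lceil\log_4(K\ell)\rceil\le CK$ and $r_j:=2^{-j}\sqrt{\ell t}$. By Lemma~\ref{lem:basic}(e), $r_JB_2\subseteq T$. It suffices to cover $(J+1)Y$ by translates of $(J+1)T$.

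By~\eqref{eq:sud} with $M=I/\ell$, the set $(J+1)Y$ splits into at most $\exp(CK^2W^2/t)$ pieces, each inside a Euclidean ball of radius $r_0$. Fix a piece $P$. By Lemma~\ref{lem:packing}, a sequence in $P$ with $y_i\notin\conv\{y_1,\dots,y_{i-1}\}+T$ for all $i$ has length at most $m$, where
\[
\log m=C\bigl(K^3W^2/t+K^3\ell\Gamma+\log(2+K\Gamma/t)\bigr).
\]

We claim that $P$ is covered by at most $m^{4j}$ translates of $r_jB_2+jT$. This is clear for $j=0$. For the induction step, let $P'=P\cap(w+r_jB_2+jT)$, and choose a maximal sequence $(y_i)$ of the above kind in $P'$. Then $P'\subseteq\conv\{y_i\}+T$. Write $y_i\in w+a_i+jT$ with $|a_i|\le r_j$. Since $T$ is convex,
\[
P'\subseteq w+\conv\{a_i\}+(j+1)T .
\]
Every point $\sum_i\lambda_ia_i$ of the hull lies within Euclidean distance $r_j/2$ of an average of four of the $a_i$. Indeed, the average of four independent samples from $\lambda$ has mean squared error at most $r_j^2/4$. There are at most $m^4$ such averages, which proves the claim. Taking $j=J$ and multiplying by the number of pieces proves the lemma.
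\end{proof}

\section{Proof of Theorem~\ref{thm:quant}}

Let $\bar W^2:=W^2+\delta/\gamma$ and $J:=\lceil\log_2d\rceil$. Put $\theta_j:=2^{j+2}\gamma$ and $t_j:=2^{-j}\theta_j^2\bar W^2=16\cdot2^j\gamma^2\bar W^2$. For $1\le j\le J$, Lemma~\ref{lem:cover} applied to $\theta_jY$ gives a set $\mathcal N_j$ with
\[
\log\#\mathcal N_j\le CK^4\bigl(2^j+2^j\gamma\ell\Gamma+\log(2+\Gamma/\delta)\bigr),
\]
such that each $y'\in Y$ has a point $\pi_j\in\mathcal N_j$ with $\varphi(\theta_j(y'-\pi_j))\le t_j$. Let $\mathcal N_0:=\{h\}$. Let $\mathcal N_{J+1}\subseteq Y$ be a $\delta$-net of $Y$ for $\|\cdot\|_*$ with at most $(1+2\Gamma/\delta)^d$ points. Both parties can construct these sets.

The worker rounds $y$ to a point $y'\in\mathcal N_{J+1}$ and finds $\pi_1,\dots,\pi_J$ for $y'$. It sets $\pi_0=h$ and $\pi_{J+1}=y'$. It then picks level $j\in\{1,\dots,J+1\}$ with probability $2^{-j}$, and sends $j$ and the indices of $\pi_j$ and $\pi_{j-1}$. The server sets
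\[
Q=2^j(\pi_j-\pi_{j-1}).
\]
With the remaining probability the worker sends a null symbol, and $Q=0$.

{\bf Bias.} The sum telescopes, so $\EE Q=y'-h$.

{\bf Length.} The expected length is at most $CK+C\sum_{j=1}^{J+1}2^{-j}\log\#\mathcal N_j$. This is within the stated bound because $J+1\le K$ and $2^{-J}d\le1$.

{\bf Distortion.} At level $j$, convexity gives
\[
\varphi(\gamma Q)\le\tfrac12\varphi\bigl(\theta_{j-1}(\pi_j-y')\bigr)+\tfrac12\varphi\bigl(\theta_{j-1}(y'-\pi_{j-1})\bigr).
\]
The first value of $\varphi$ is at most $t_j$, since $\varphi$ is even and nondecreasing along rays. The second is at most $t_{j-1}$ if $j\ge2$. For $j=1$ it is at most $32\pi K\gamma^2W^2$, by Lemma~\ref{lem:basic}(c) and (e). Therefore
\[
\EE\varphi(\gamma Q)\le\bigl(12(J+1)+8\pi K\bigr)\gamma^2\bar W^2\le50K(\gamma^2W^2+\gamma\delta).\tag*{\qed}
\]

\section{Convex Analysis}\label{app:convex}

\subsection{Technical lemmas}

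\begin{lemma}\label{lem:regret}
Start from $q=0$, $\beta=0$. Perform $N$ iterations of the updates of $q,\beta,v,\varphi$ in lines 6 and 9 of Algorithm~\ref{alg}, with arbitrary $\gamma_k>0$, $h^k$ and $Q^k$. Then $v^k\in\dom R$, and for all $x^*\in\dom R$
\[
\sum_{k=1}^N\gamma_k\bigl(\ip{h^k+Q^k}{v^k-x^*}+R(v^k)-R(x^*)\bigr)\le1+\sum_{k=1}^N\varphi_k(\gamma_kQ^k).
\]
\end{lemma}
\begin{proof}
Let $q^k,\beta_k$ be the values after iteration $k$, and let $q'=q^{k-1}-\gamma_kh^k$. The supremum in $H_{\beta_k}(q')$ is attained at an almost surely unique point $X=X(z)$, and $v^k=\EE X$. By Jensen's inequality, $R(v^k)\le\EE R(X)<\infty$. Hence
\begin{align*}
H_{\beta_k}(q')&=\EE\bigl[\ip{q^{k-1}+z}X-\beta_{k-1}R(X)\bigr]-\gamma_k\EE\bigl[\ip{h^k}X+R(X)\bigr]\\
&\le H_{\beta_{k-1}}(q^{k-1})-\gamma_k\bigl(\ip{h^k}{v^k}+R(v^k)\bigr).
\end{align*}
By convexity, $H_{\beta_k}(q'+\gamma_kQ^k)\ge H_{\beta_k}(q')+\gamma_k\ip{Q^k}{v^k}$. So~\eqref{eq:phi} gives
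\[
H_{\beta_k}(q^k)\le H_{\beta_k}(q')-\gamma_k\ip{Q^k}{v^k}+\varphi_k(\gamma_kQ^k).
\]
Add these bounds over $k$, and use $H_0(0)\le\EE\|z\|_*\le1$ and $H_{\beta_N}(q^N)\ge\ip{q^N}{x^*}-\beta_NR(x^*)$.
\end{proof}

{\bf Parameters.} For headers of quality $\bar L$ we take
\[
m=nd,\qquad\nu=\frac n{400K^2\bar L},\qquad A_0=\frac1{4G},\qquad a_s=\min\{A_{s-1},\sqrt{\nu A_{s-1}}\}.
\]
Let $S$ be the first index with $A_S\ge6/\eps$, so that $A_S\le12/\eps$. Let $\delta=\eps/(12(2+50K+S))$. In each epoch, either $A_s$ doubles or $\sqrt{A_s}$ grows by at least $\sqrt\nu/3$. Therefore
\begin{equation}\label{eq:S}
S\le\log_2(48G/\eps)+3\sqrt{12/(\nu\eps)}=\tO\bigl(1+\sqrt{\bar L/(n\eps)}\bigr).
\end{equation}

\begin{lemma}\label{lem:main}
Let $\eps\le G$. Let the $g_i$ be convex and differentiable, with $\|\nabla g_i\|_*\le2G$ on $B$ and with headers of quality $\bar L$ at all points of $B$. Put $g:=\frac1n\sum_ig_i$ and $P:=g+R$. Then Algorithm~\ref{alg} returns $\tilde x$ with $\EE P(\tilde x)-\min P\le\eps/2$, at cost $\tO(nd+d\sqrt{n\bar L/\eps})$.
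\end{lemma}
\begin{proof}
Let $x^*$ minimize $P$, and write $\mathcal E(x):=P(x)-P(x^*)$. Consider iteration $k$ of epoch $s$. Let $D^k:=\frac1n\sum_iD_i(\tilde x,x^k)$ and $w_k:=A_{s-1}/m$. We have
\begin{gather*}
g(x^k)=g(\tilde x)+\ip{\nabla g(x^k)}{x^k-\tilde x}-D^k,\qquad g(x^k)\le g(x^*)+\ip{\nabla g(x^k)}{x^k-x^*},\\
A_sR(x^k)\le A_{s-1}R(\tilde x)+a_sR(v^k).
\end{gather*}
Add the three relations with weights $A_{s-1}$, $a_s$ and $1$. Since $A_{s-1}(x^k-\tilde x)+a_s(x^k-x^*)=a_s(v^k-x^*)$, we get
\[
A_s\mathcal E(x^k)\le A_{s-1}\mathcal E(\tilde x)-A_{s-1}D^k+a_s\bigl(\ip{\nabla g(x^k)}{v^k-x^*}+R(v^k)-R(x^*)\bigr).
\]
Average this over each epoch and sum over the epochs. The first anchor minimizes $R$, so its error is at most $4G=1/A_0$. Given the past, the mean of $h+Q^k$ is within $\delta$ of $\nabla g(x^k)$ in the dual norm, and $\|v^k-x^*\|\le2$. Also $\sum_k\gamma_k\le A_S$. Lemma~\ref{lem:regret} now gives, for the final anchor,
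\begin{equation}\label{eq:sum}
A_S\,\EE\mathcal E(\tilde x)+\sum_kw_k\EE D^k\le2+2\delta A_S+\sum_k\EE\varphi_k(\gamma_kQ^k).
\end{equation}

By Definition~\ref{def:header}, the number chosen in line 8 satisfies $2^j\delta\le4D_i(\tilde x,x^k)+2\delta$. Since $\ell\le Kd$, our parameters give
\begin{equation}\label{eq:step}
\gamma_k^2\ell\bar L\le w_k/(400K).
\end{equation}
Theorem~\ref{thm:quant}, averaged over the worker $i$, therefore yields
\begin{equation}\label{eq:noise}
\EE\varphi_k(\gamma_kQ^k)\le\tfrac12w_k\EE D^k+\tfrac14w_k\delta+50K\gamma_k\delta .
\end{equation}
Substituting into~\eqref{eq:sum} and using $\sum_kw_k\le SA_S$, we obtain
\begin{equation}\label{eq:final}
A_S\,\EE\mathcal E(\tilde x)+\tfrac12\sum_kw_k\EE D^k\le2+\delta A_S(2+50K+S)\le3 .
\end{equation}
This proves the bound on the error.

The headers cost $\tO(ndS)$ bits. Let $\Gamma_k$ be the dual diameter of the set used in iteration $k$. As $D_i\le8G$ on $B\times B$, that iteration costs $\tO(1+\gamma_k\ell\Gamma_k)$ bits. By Definition~\ref{def:header}, \eqref{eq:step} and~\eqref{eq:final},
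\[
\sum_k\EE(\gamma_k\ell\Gamma_k)^2\le\frac\ell{400K}\sum_kw_k(4\EE D^k+2\delta+\eps)\le CdS .
\]
Since $a\le1+a^2$, all $mS$ iterations together cost $\tO(ndS)$ bits. Now apply~\eqref{eq:S}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Take $g_i=f_i$. The header is a point $h_i$ of a fixed net of $GB_*$ with $\|h_i-\nabla f_i(\tilde x)\|_*^2\le L\delta$. Put $Y_i(D):=h_i+\sqrt{2LD}\,B_*$. A smooth convex function satisfies $\|\nabla f_i(x)-\nabla f_i(\tilde x)\|_*^2\le2LD_i(\tilde x,x)$ in any norm. Hence
\[
\|\nabla f_i(x)-h_i\|_*^2\le2L\bigl(2D_i(\tilde x,x)+\delta\bigr).
\]
By Lemma~\ref{lem:basic}(d), $W(Y_i(D))^2\le4\ell LD$, and the squared dual diameter is $8LD$. So the header has quality $8L$, and Lemma~\ref{lem:main} applies.\qed

\subsection{Proof of Corollary~\ref{cor:growth}}

Let $J:=\max\{1,\lceil\log_4(\mu/\eps)\rceil\}$, $r_j:=2^{-j}$ and $c_0:=0$. For $j=0,\dots,J-1$, minimize $F$ over $c_j+r_jB$ to expected accuracy $\mu r_j^2/(80J)$, and call the result $c_{j+1}$. After rescaling to the unit ball, the smoothness constant is $Lr_j^2$ and the gradient bound is $(G+L)r_j$. By Theorem~\ref{thm:smooth}, the stage costs $\tO(nd+d\sqrt{nJL/\mu})$ bits.

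Suppose that $\|c_j-x^*\|\le r_j$. By Markov's inequality, with probability at least $1-1/(10J)$ we have $F(c_{j+1})-F(x^*)\le\mu r_j^2/8$, and then $\|c_{j+1}-x^*\|\le r_{j+1}$. If all stages succeed, $F(c_J)-F(x^*)\le\mu4^{-J}\le\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:lip}}

{\bf Smoothing.} Let $\sigma:=\eps/(4G\ell)$, and define
\[
\psi(u):=2G\,\EE\|u+\sigma z\|,\qquad g_i(x):=\min_u\{f_i(x-u)+\psi(u)\}.
\]
The function $\psi$ is smooth, convex and $2G$-Lipschitz, with $\psi(u)\ge2G\|u\|$ and $\psi(0)\le\eps/2$. Therefore $f_i\le g_i\le f_i+\eps/2$, and the minimum is attained at some $u$ with $\|u\|\le\eps/(2G)$. As an infimal convolution with a smooth function, $g_i$ is convex and differentiable, and $\nabla g_i(x)=\nabla\psi(u)\in\partial f_i(x-u)$. By Lemma~\ref{lem:main}, it suffices to construct headers of quality $\bar L=16KG^2/\eps$.

{\bf The header.} Let $\tilde u$ be a minimizer for $\tilde x$. The worker sends a point $\hat u$ of a fixed net with $\|\hat u-\tilde u\|\le\delta/(4G)$. Put $h_i:=\nabla\psi(\hat u)$ and
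\[
Y_i(D):=\{y:\ \ip y\xi\le\psi(\hat u+\xi)-\psi(\hat u)+D\ \text{ for all }\xi\in\R^d\}.
\]
Then $h_i\in Y_i(D)\subseteq2GB_*$. So the squared dual diameter is at most $16G^2\le\bar L\eps$.

{\bf Membership.} Let $y=\nabla g_i(x)$, with minimizer $u$. Since $y\in\partial f_i(x-u)$,
\[
D_i(\tilde x,x)\ge\psi(\tilde u)-\psi(u)-\ip y{\tilde u-u}\ge\psi(\hat u)-\psi(u)-\ip y{\hat u-u}-\delta .
\]
Since $y=\nabla\psi(u)$, we also have $\psi(\hat u+\xi)\ge\psi(u)+\ip y{\hat u+\xi-u}$. Adding the two inequalities shows that $y\in Y_i(D_i(\tilde x,x)+\delta)$.

{\bf Width.} Apply~\eqref{eq:kconv} in the dual space. Every Hessian $N$ of $\psi$ then satisfies $(\EE\|Nz\|_*^2)^{1/2}\le2GK/\sigma$. For $M\in\cM$ it follows that
\[
\tr(MN)=\EE\ip{Mz}{Nz}\le2GK/\sigma .
\]
By the heat equation, for $\lambda>0$,
\[
\EE\psi(\hat u+\lambda M^{1/2}z)-\psi(\hat u)=\frac12\int_0^{\lambda^2}\EE\tr\bigl(M\nabla^2\psi(\hat u+\sqrt\tau M^{1/2}z)\bigr)\,d\tau\le\frac{\lambda^2GK}\sigma .
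\]
Taking $\xi=\lambda M^{1/2}z$ in the definition of $Y_i(D)$ gives $W(Y_i(D))\le D/\lambda+\lambda GK/\sigma$. The best $\lambda$ gives $W(Y_i(D))^2\le4GKD/\sigma=\ell\bar LD$.\qed

\subsection{Proof of Theorem~\ref{thm:sgd}}

Use the updates of Lemma~\ref{lem:regret} with $h^k=0$ and a constant $\gamma$. In iteration $k$, a uniformly chosen worker samples $y$ at $v^k$ and sends $Q^k\sim{\rm Quant}(y;GB_*,\varphi_k)$. Here $W^2=2\ell G^2$ and $\Gamma=2G$. Given the past, the mean of $Q^k$ is within $\delta$ of a subgradient of $f$ at $v^k$. By Lemma~\ref{lem:regret} and Theorem~\ref{thm:quant}, the average $\hat x$ of $v^1,\dots,v^N$ satisfies
\[
\EE F(\hat x)-\min F\le\frac1{\gamma N}+100K\gamma\ell G^2+(2+50K)\delta .
\]
Choose $\gamma=\eps/(300K\ell G^2)$, $N=\lceil3/(\gamma\eps)\rceil$ and $\delta=\eps/(6+150K)$. The right side is then at most $\eps$, and $N=O(dK^2G^2/\eps^2)$. Since $\gamma\ell\Gamma\le1$, each message has expected length $O(K^5\log(KG/\eps))$.\qed

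\subsection{Proof of Proposition~\ref{prop:explicit}}

Replace $H_\beta(q)$ by $\sup_{x\in\dom R}\{\ip qx-\beta R(x)-|x|^2/(2\rho^2)\}$, whose gradient is $\mathrm{prox}_{\rho^2\beta R}(\rho^2q)$. Now $H_0(0)\le0$, and the lower bound on $H_{\beta_N}(q^N)$ loses at most $1/2$. So Lemma~\ref{lem:regret} holds with the same proof, and $\varphi(u)\le\rho^2|u|^2$.

Send $h_i=\nabla f_i(\tilde x)$ as the header, omit line 8, and apply the given estimator to $\nabla f_i(x)-h_i$. Take $m=\lceil n\rho^2V\rceil$ and $\nu=n/(4L)$. Then
\[
\EE\varphi_k(\gamma_kQ^k)\le2\gamma_k^2\rho^2VL\,\EE D^k\le\tfrac12w_k\EE D^k .
\]
Thus~\eqref{eq:noise} and~\eqref{eq:final} hold, and so does~\eqref{eq:S} with $\bar L=L$. Finally $\rho^2V\ge1$, because $\|u\|_*^2\le\rho^2|u|^2\le\rho^2\EE|Q|^2$. So an epoch takes $O(nd+mb)=O(nd)$ words.\qed

\section{Nonconvex Analysis}

\begin{lemma}\label{lem:gauss}
Let $V,\sigma>0$ be known to everyone. A worker holding $u$ with $\|u\|_*\le V$ can send a sample of $N(u,\sigma^2I)$ with $O(1+\ell V/\sigma)$ bits in expectation.
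\end{lemma}
\begin{proof}
Let $p_u$ be the density of $N(u,\sigma^2I)$, and let $\bar p:=\sup_{\|u\|_*\le V}p_u$. Vitale's inequality~\cite{vitale} states that $\EE\exp\sup_u(X_u-\frac12\EE X_u^2)\le\exp(\EE\sup_uX_u)$ for a bounded centered Gaussian process. It gives
\[
Z:=\int\bar p=\EE\exp\sup_{\|u\|_*\le V}\Bigl(\frac{\ip uz}\sigma-\frac{|u|^2}{2\sigma^2}\Bigr)\le e^{\ell V/\sigma}.
\]
The parties draw shared independent samples $\xi_1,\xi_2,\dots$ from $\bar p/Z$. The worker accepts $\xi_j$ with probability $p_u(\xi_j)/\bar p(\xi_j)$ and sends the first accepted index. The accepted sample has density $p_u$. The index is geometric with mean $Z$, so its Elias code has expected length $O(1+\log Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ncvx}]
Let $T:=\lceil8L\Delta/\eps^2\rceil$ and $\sigma:=\eps\sqrt n/\bigl(8(1+\log_2T)(1+\sqrt{2\log(10T)})\bigr)$. The server maintains estimates $\hat g^k$ of $\nabla f(x^k)$ for $k\le T$. It stops and returns $x^k$ if $\|\hat g^k\|_*\le3\eps/4$. Otherwise it sets $x^{k+1}=x^k-\frac\eps{2L}v^k$, where $v^k\in B$ maximizes $\ip{\hat g^k}v$.

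The estimate $\hat g^0$ is computed to dual accuracy $\eps/8$ from nets, with $\tO(nd)$ bits. For $k\ge1$, let $2^j$ be the largest power of two dividing $k$. Each worker applies Lemma~\ref{lem:gauss} to $\nabla f_i(x^k)-\nabla f_i(x^{k-2^j})$, with $V=2^j\eps/2$. The server adds the average of these samples to $\hat g^{k-2^j}$ and obtains $\hat g^k$. Level $j$ is used at most $T/2^j$ times, so these messages cost
\[
\sum_{j\le\log_2T}\frac T{2^j}\,n\,O\Bigl(1+\frac{2^j\ell\eps}\sigma\Bigr)=\tO\bigl((n+d\sqrt n)T\bigr).
\]

The error of $\hat g^k$ is the error of $\hat g^0$ plus at most $1+\log_2T$ noise vectors, each with law $N(0,\sigma^2I/n)$. There are at most $T$ noise vectors in total. By Lemma~\ref{lem:basic}(a), with probability at least $0.9$ each has dual norm at most $\eps/(8(1+\log_2T))$. On this event all errors are at most $\eps/4$, so a returned point has $\|\nabla f(x^k)\|_*\le\eps$. Moreover, every step has $\ip{\nabla f(x^k)}{v^k}>\eps/2$, and so decreases $f$ by more than $\eps^2/(8L)$. Hence the method stops at some $k\le T$.
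\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The instance is built on distributed Gaussian mean estimation; compare~\cite{bgmnw}. Scale so that $G=1$, and let $\Lambda:=\log(2d/\eps)$. Let $k$ be the minimum in the statement. We may assume that $k\ge1$. Suppose that a protocol has cost less than $kd/2$.

{\bf The instance.} Fix a large constant $C_1$, and then a much larger constant $C_2$. Let $\zeta_1,\dots,\zeta_k$ be independent standard Gaussian vectors, and put $y_j:=\zeta_j/(C_2\Lambda)$. Give each $y_j$ to a separate group of $\lfloor n/k\rfloor$ workers, and give the zero vector to the remaining workers. The average of all $n$ vectors is
\[
\theta=\frac\tau{\sqrt k}\sum_j\zeta_j,\qquad\text{where}\quad\frac1{2C_2\Lambda\sqrt k}\le\tau\le\frac1{C_2\Lambda\sqrt k}.
\]
Let $\rho:=C_1K\tau\le1/2$ and $\psi(x):=\rho\,\EE\|x+z/(2\ell)\|$. A worker holding $y$ uses the loss $\psi(x)-\ip yx$ if $\|y\|_*\le1/2$, and the loss $\psi(x)$ otherwise. These losses are convex and $1$-Lipschitz.

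Let $F_\theta(x):=\psi(x)-\ip\theta x$. By Lemma~\ref{lem:basic}(a) and Cauchy--Schwarz, $\EE\bigl[\|y_j\|_*;\ \|y_j\|_*>1/2\bigr]\le\eps$. So the truncation changes the objective on $B$ by at most $\eps$ in expectation, and the output $\hat x\in B$ satisfies
\begin{equation}\label{eq:lb}
\EE F_\theta(\hat x)-\EE\min_BF_\theta\le3\eps .
\end{equation}

{\bf A direction that the protocol misses.} Let $\Pi$ consist of the messages, the shared bits and the server's random bits. Each message depends on the input of only one group. Hence $\zeta_1,\dots,\zeta_k$ are independent given $\Pi$. Let $I_j$ be the expected relative entropy of the conditional law of $\zeta_j$ with respect to $N(0,I)$. Then $\sum_jI_j$ is the mutual information between the inputs and $\Pi$. It is at most the expected total length of the messages, and so at most $kd/2$.

Talagrand's inequality~\cite{talagrand} bounds the squared Wasserstein distance to $N(0,I)$ by twice the relative entropy. Given $\Pi$, we may therefore couple each $\zeta_j$ with a standard Gaussian vector $z_j$, independently over $j$, so that $\EE|\zeta_j-z_j|^2\le2I_j$. Then $\EE\ip{\zeta_j}{z_j}\ge d-I_j$, and $\EE\ip{\zeta_i}{z_j}=0$ for $i\ne j$. The vector $Z:=k^{-1/2}\sum_jz_j$ is standard Gaussian and independent of $\Pi$, and
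\[
\EE\ip\theta Z\ge\tau d/2 .
\]

{\bf Improving the output.} Let $\eta:=\tau d/(4\rho\ell^2)\le1/\ell$ and $x':=\hat x+\eta Z$. Adding $\eta Z$ raises the smoothing scale of $\psi$ from $1/(2\ell)$ to $\sqrt{1/(4\ell^2)+\eta^2}\le1/(2\ell)+\ell\eta^2$. Therefore
\[
\EE F_\theta(x')\le\EE F_\theta(\hat x)+\rho\ell^2\eta^2-\frac{\eta\tau d}2\le\EE F_\theta(\hat x)-\frac\tau{16C_1K^3}.
\]
The point $x'$ may lie outside $B$. In that case $F_\theta(0)\le\frac\rho2\|x'\|$, while $F_\theta(x')\ge(\rho-\|\theta\|_*)\|x'\|$. So in all cases
\[
\min_BF_\theta\le F_\theta(x')+(\|\theta\|_*-\rho/2)_+\|x'\| .
\]
We have $\EE\|x'\|^2\le4$. By Lemma~\ref{lem:basic}(a), $\EE(\|\theta\|_*-\rho/2)_+^2\le2\tau^2e^{-(C_1K/2-1)^2/2}$. For large $C_1$, the last term above thus has expectation at most $\tau/(32C_1K^3)$. Combining this with~\eqref{eq:lb} gives
\[
3\eps\ge\frac\tau{32C_1K^3}\ge\frac1{C\Lambda^4\sqrt k}.
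\]
For small enough $c$ this contradicts $k\le c/(\eps^2\Lambda^8)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Let $\bar f_i:=f_i+G\,{\rm dist}(\cdot,B_2)$, with the Euclidean distance. The average of the $\bar f_i$ has unconstrained minimum $\min_{B_2}f$, attained at some $x^*\in B_2$. So there are $y_i\in\partial\bar f_i(x^*)$ with $\sum_iy_i=0$ and $|y_i|\le2G$. Let $U$ be a shared uniformly random orthogonal matrix, and let $\lambda:=4\ell/\sqrt d$. Worker $i$ forms the convex $G'$-Lipschitz function
\[
g_i(x):=\min_{x'\in B}\{\bar f_i(\lambda U^\top x')+G'\|x-x'\|\}.
\]

The point $\bar x:=Ux^*/\lambda$ has $\EE\|\bar x\|^2\le1/16$, so $\bar x\in B$ with probability at least $15/16$. By~\eqref{eq:pos}, Lemma~\ref{lem:basic}(a) and concentration on the sphere, with probability at least $0.9$ we have, for all $i$,
\[
\|\lambda Uy_i\|_*\le C\lambda G\sqrt{\log(2n)/d}\le G' .
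\]
On these two events $g_i(x)\ge\bar f_i(x^*)+\ip{\lambda Uy_i}{x-\bar x}$ for all $x$, with equality at $\bar x$. Hence $\min_B\frac1n\sum_ig_i=\min_{B_2}f$.

Run the given protocol on the $g_i$. With probability at least $0.9$ its output $\hat x$ has error at most $10\eps$. Each worker then reports $g_i(\hat x)$ within $\eps$. This takes $\tO(1)$ bits, because $|g_i|\le2G\lambda$ on $B$. The server outputs the average. The total failure probability is below $1/3$.
\end{proof}

\end{document}
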